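# Biased-Belief Equilibrium in Large Random Games: A Sharp Lower Bound on Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the biased-belief equilibria of Heller and Winter (2020) in $n\times n$ games whose payoffs are independent and uniform on $[0,1]$. The following hold with probability tending to one. In every equilibrium, each player either best-replies to the opponent's real strategy or earns at least $1-(\kappa+o(1))\ln n/n$, where $\kappa\approx5.13$ is explicit. If the outcome is pure or the equilibrium is strong, both players earn this much. The constant is sharp: for fixed $c<\kappa$, every pure profile that pays both players at least $1-c\ln n/n$ is a strong equilibrium outcome. The game therefore has $(\kappa^2+o(1))\ln^2 n$ pure equilibrium outcomes. Without either one of the concept's two requirements, monotonicity and plausibility, it has $(1/4+o(1))n^2$.

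## 1 Introduction

When players can commit to the way they react to each other, almost any individually rational outcome can usually be sustained. A theory of commitment makes predictions only if it restricts these reactions. Heller and Winter (2020), henceforth HW, derive reactions from misperception. Each player best-replies to a distorted image of the opponent's strategy, and in a *biased-belief equilibrium* (BBE) neither would gain from a different distortion.

HW impose two restrictions. Distortions must be monotone, and play after a deviation must be plausible. They show that this yields sharp predictions in games with one-dimensional strategies and monotone incentives. For general finite games, their necessary conditions are only that strategies be undominated and that payoffs be at least a minmax level. They also prove folk theorems under which these conditions are essentially sufficient once either restriction is removed.

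This paper asks how far the minmax bound can be raised when both restrictions are kept. It gives an asymptotically exact answer for games drawn uniformly at random.

**Main Results.** Draw all $2n^2$ payoffs of an $n\times n$ game independently and uniformly from $[0,1]$. HW's bound is then $1/2+o(1)$. Proposition 1 replaces it, with probability tending to one, by
$$1-(\kappa+o(1))\frac{\ln n}{n},\qquad \kappa\approx 5.13 .$$
The new bound covers both players in every pure BBE outcome and in every strong BBE. In an arbitrary BBE it covers every player who does not best-reply to the opponent's real strategy. Thus, in almost all large games, a player who acts suboptimally in equilibrium earns nearly the highest payoff in the game.

Proposition 2 shows that $\kappa$ cannot be lowered. For fixed $c<\kappa$, with probability tending to one, every pure profile that pays both players at least $1-c\ln n/n$ is a strong BBE outcome. In particular, almost all large games have a strong BBE, which is HW's notion of an evolutionarily stable state, and all their strong BBE are nearly efficient.

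**Additional Results.** Proposition 3 shows that in the same random games a folk theorem for pure profiles holds once either restriction is dropped. Each restriction alone leaves about $n^2/4$ pure outcomes, and together they leave about $\kappa^2\ln^2n$. Proposition 4 extends the lower bound, with an unspecified constant, to independent cells whose two payoffs have a common joint density bounded away from zero and infinity.

**Structure.** Section 2 reviews earlier work and Section 3 sets out the model. Section 4 develops three tools. Sections 5 and 6 contain the main and additional results, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Related Literature and Contributions

The closest work is HW. Their Proposition 3 is the minmax bound, and their Propositions 8 and 9 are the folk theorems. I know of no stronger lower bound for general finite games, and of no earlier study of BBE in random games. HW's Proposition 1 turns a strict Nash equilibrium into a strong BBE. In a random game this applies with probability tending to $1-1/e$ (Goldberg, Goldman, and Newman, 1968).

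Unrestricted conditional commitments yield folk theorems (Tennenholtz, 2004; Kalai, Kalai, Lehrer, and Samet, 2010). Dekel, Ely, and Yilankaya (2007) obtain efficiency from the evolution of observable preferences, because mutants can coordinate with one another. Efficiency has a different source here, since only one player deviates at a time.

For random games, Bárány, Vempala, and Vetta (2007) study Nash equilibria through random polytopes, Pei and Takahashi (2019) study rationalizability, and Cosson and Massoulié (2026) study the zero-sum value. Commitment to a mixed strategy against an unbiased follower is analyzed by von Stengel and Zamir (2010). The difficulty in the present problem is that the follower's bias may be tailored to the realized game, so the bound must hold for all biases at once.

Several techniques are borrowed.

- Lemma 2 is a form of the known neighborliness of random polytopes (Donoho and Tanner, 2005). Its proof is in the style of Mendelson (2015).
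- Lemma 3 makes a player act as if his interests were opposed to his opponent's. Feigned preferences are used in a similar spirit by Birmpas et al. (2021).
- The cancellation of bonuses around a cycle is the device of Rochet (1987).
- The link between Cramér's rate function and random convex hulls is due to Dyer, Füredi, and McDiarmid (1992).

## 3 Model

### 3.1 Underlying Game

Player 1 (he) chooses a row $a\in[n]=\{1,\dots,n\}$ and player 2 (she) chooses a column $b\in[n]$. Write $\Delta(T)$ for the distributions supported on $T\subseteq[n]$, $\Delta=\Delta([n])$, and $e_a$ for the point mass at $a$. The profile $(x,y)\in\Delta\times\Delta$ pays
$$\pi_1(x,y)=x^\top Ay,\qquad \pi_2(x,y)=x^\top By .$$
The sets of mixed best replies are $BR_1(y)$ and $BR_2(x)$. Column $b$ of $B$ is denoted by $B_b$.

In the *uniform random game*, all entries of $A$ and $B$ are independent and uniform on $[0,1]$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. The players know the realized game.

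### 3.2 Biased Beliefs and the Biased Game

The definitions in the rest of this section are HW's. A *biased belief* is a continuous map $\psi:\Delta\to\Delta$ from the opponent's real strategy to the perceived one. It is *blind* if it is constant. It is *monotone* if
$$\psi\big((1-\alpha)x+\alpha e_a\big)_{a'}\le\psi(x)_{a'}\qquad\text{for all }x\in\Delta,\ \alpha\in[0,1],\ a'\ne a .$$
An *equilibrium of the biased game* $(\psi_1,\psi_2)$ is a profile with $x\in BR_1(\psi_1(y))$ and $y\in BR_2(\psi_2(x))$. One always exists, by Kakutani's theorem.

### 3.3 BBE and Its Variants

Fix beliefs $(\psi_1^*,\psi_2^*)$ and an equilibrium $(x^*,y^*)$ of their biased game, called the *outcome*. A *deviation* replaces one player's belief by an arbitrary biased belief.

After a deviation of player 1, an equilibrium $(x,y)$ of the new biased game is *implausible* if $\psi_2^*(x)=\psi_2^*(x^*)$, $y\ne y^*$, and $(x,y^*)$ is also an equilibrium of that game. Otherwise it is *plausible*. Deviations of player 2 are treated symmetrically.

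**Definition 1.** The beliefs and the outcome form:

1. a *weak BBE* if, after each deviation, some equilibrium pays the deviator at most his original payoff;
2. a *BBE* if both beliefs are monotone and, after each deviation, some plausible equilibrium does so;
3. a *strong BBE* if both beliefs are monotone and, after each deviation, every equilibrium does so.

Each notion implies the preceding one. A *monotone weak BBE* is a weak BBE with monotone beliefs. A *non-monotone strong BBE* is defined as in (3) without the monotonicity requirement.

## 4 Monotone Beliefs and Bonuses

The first lemma shows that a monotone belief consists of a fixed part and a part that stays within the support of the real strategy.

**Lemma 1.** *A monotone belief is either blind or of the form $\psi(x)=m+\lambda\varphi(x)$, where $m\in\mathbb R^n_+$, $\lambda>0$, $\varphi(x)\in\Delta$, and $\operatorname{supp}\varphi(x)\subseteq\operatorname{supp}x$ for all $x$.*

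*Proof.* Suppose that $x'_a=0$. We can reach $x'$ from any $x$ by finitely many moves toward vertices other than $e_a$: jump to a vertex in the support of $x'$, and then mix in the others one at a time. Hence $\psi(x')_a\le\psi(x)_a$.

So $\psi(\cdot)_a$ attains its minimum $m_a$ at every strategy that does not use $a$. The vector $\psi(x)-m$ is nonnegative, is supported in $\operatorname{supp}x$, and has total mass $\lambda=1-\sum_am_a$. If $\lambda=0$, the belief is blind. ∎

A player 2 with such a belief maximizes $\varphi(x)\cdot B_b+\beta_b$, where $\beta_b=m\cdot B_b/\lambda$. The fixed part thus acts as a *bonus* on each column. In a random game, bonuses can be prescribed freely on any set of actions that is not too large. Put $k_n=n/\ln^2n$.

**Definition 2.** Let $D\subseteq[n]$ be nonempty and let $\xi\in[-2,2]^D$. A vector $z\in\mathbb R^n_+\setminus\{0\}$ *realizes* $\xi$ for player 2 if, for some $t\in\mathbb R$,
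$$z\cdot B_b=t+\xi_b\quad(b\in D),\qquad z\cdot B_b\le t-4\quad(b\notin D).$$
For player 1, replace $z\cdot B_b$ by $(Az)_a$. The game is *rich* if, for both players, every such $\xi$ with $|D|\le k_n$ can be realized.

**Lemma 2.** *Suppose that the entries of each payoff matrix are i.i.d. from a fixed nondegenerate distribution on $[0,1]$. Then the game is rich w.h.p.*

The proof is in Appendix A.1.

To upset a BBE, a deviator has to gain in every plausible equilibrium of the new game. This is delicate when he wants to mix, because a belief that makes him indifferent also allows mixtures that he does not want. The next lemma removes the difficulty.

**Lemma 3.** *Let the game be rich and let $\psi_2=m+\lambda\varphi$ be as in Lemma 1. Let $|T|\le k_n$ and $q\in\Delta(T)$, and suppose that column $b$ is the unique best reply to $m+\lambda q$. Then player 1 has a biased belief $\psi_1$ such that every equilibrium $(x,y)$ of $(\psi_1,\psi_2)$ has $x\in\Delta(T)$ and $y=e_b$.*

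*Proof.* For each column $d$, let $z^d$ realize $(B_{ab}-B_{ad})_{a\in T}$ for player 1. Let $\psi_1(y)$ be $\sum_dy_dz^d$, normalized to have mass one. This map is continuous, and
$$BR_1(\psi_1(y))=\arg\max_{x\in\Delta(T)}x^\top B(e_b-y).$$
Let $(x,y)$ be an equilibrium. Since $\operatorname{supp}\varphi(x)\subseteq\operatorname{supp}x$, the strategy $\varphi(x)$ is also a maximizer. Therefore
$$0\ \ge\ \psi_2(x)^\top B(e_b-y)\ \ge\ (m+\lambda q)^\top B(e_b-y),$$
where the first inequality holds because $y$ is a best reply to $\psi_2(x)$. The last expression is positive unless $y=e_b$. ∎

## 5 Main Results

### 5.1 The Threshold

Let $\Lambda(\eta)=\ln\int_0^1e^{\eta u}\,du$, and let
$$I(w)=\sup_{\eta\ge0}\big(\eta w-\Lambda(\eta)\big)$$
be the upper-tail rate function of the uniform distribution. It vanishes for $w\le1/2$, is finite and continuous for $w<1$, and is infinite for $w\ge1$. Define
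$$\kappa=\left(\int_{1/2}^1\big(1-e^{-I(w)}\big)\,dw\right)^{-1},\qquad v_n(c)=1-\frac{c\ln n}{n}.$$
Numerical integration gives $\kappa\approx5.13$. The only fact about its size that the proofs use is the evident bound $\kappa>2$.

### 5.2 The Lower Bound

The first result says that a player who fails to best-reply in a BBE must earn almost the maximal payoff. Formally:

**Proposition 1.** *Fix $c>\kappa$. The uniform random game has the following properties w.h.p.*

1. *In every BBE outcome, pure or mixed, each player either best-replies to the opponent's real strategy or earns more than $v_n(c)$.*
2. *In every pure BBE outcome, and in every strong BBE outcome, both players earn more than $v_n(c)$.*

*Sketch of Proof (formal proof in Appendix A.2).* If player 2 is blind, plausibility prevents her from reacting, so player 1 must be best-replying.

Otherwise her bias acts through a bonus vector. Call a row *good* for column $b$ if it pays player 1 more than $v_n(c)$ against $b$. For each $b$ we choose a mixture $q^b$ of its good rows that makes $b$ attractive to player 2. By Lemma 3, she can hold him down to $v_n(c)$ only if each $b$ is matched at $q^b$ by some other column, bonuses included.

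These comparisons contain a cycle, and around a cycle the bonuses cancel. What remains is an event that depends only on the game. A first-moment bound shows that w.h.p. no such cycle exists when $c>\kappa$.

**Remark 1.** The deviation in Lemma 3 need not be monotone, which Definition 1 permits. For strong BBE, blind deviations suffice. An equilibrium $(x,e_b)$ given by Lemma 3 remains an equilibrium when player 1 holds a blind belief that makes all rows in $T$ optimal, and richness supplies such a belief.

### 5.3 A Matching Construction

Above the threshold, the payoffs alone guarantee that a pure profile can be sustained, even under the most demanding notion. Formally:

**Proposition 2.** *Fix $0<c<\kappa$. W.h.p., every pure profile of the uniform random game that pays both players at least $v_n(c)$ is a strong BBE outcome.*

*Sketch of Proof (formal proof in Appendix A.3).* Player 2's belief confines her to the equilibrium column and a large set of threat columns. She is indifferent among them on the equilibrium path. Any change in player 1's strategy makes her abandon the equilibrium column.

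Player 1 could still profit from a threat column $b$ by playing mostly its good rows, or rows that are nearly as good. The belief is weighted so that she perceives any such profitable strategy as concentrated on the good rows. The threat columns are selected so that, on the good rows of each one, it is dominated for her by a mixture of the others. Hence she never plays a threat column when it would reward him. A suitable set of columns exists when $c<\kappa$.

The two propositions determine the number of pure outcomes and the limiting set of strong BBE payoffs. Call $n(1-\pi_i)/\ln n$ the *scaled loss* of player $i$.

**Corollary 1.** *In the uniform random game:*

1. *The number of pure BBE outcomes, divided by $\ln^2n$, converges in probability to $\kappa^2$. The same holds for pure strong BBE outcomes.*
2. *The set of scaled loss pairs of all strong BBE outcomes, pure or mixed, converges in probability to $[0,\kappa]^2$ in Hausdorff distance.*

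*Proof.* Fix a rectangle $R\subset\mathbb R^2_+$ of positive area. For large $n$, the number of pure profiles with scaled losses in $R$ is binomial with mean $\operatorname{area}(R)\ln^2n$. Its ratio to this mean tends to one in probability. Both claims follow from Proposition 1(2) with $c\downarrow\kappa$ and Proposition 2 with $c\uparrow\kappa$. ∎

Part 1 of Proposition 1 is also sharp. For $1<c'<c<\kappa$, w.h.p. every column of $A$ and every row of $B$ has an entry above $v_n(c')$. The profiles with both payoffs between $v_n(c)$ and $v_n(c')$ are then strong BBE outcomes in which neither player best-replies.

## 6 Additional Results

### 6.1 Folk Theorem Results

Neither monotonicity nor a restriction on equilibrium selection has an asymptotic effect on pure outcomes by itself. Formally:

**Proposition 3.** *Fix $\varepsilon>0$. The uniform random game has the following properties w.h.p.*

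1. *Every weak BBE pays each player at least $1/2-\varepsilon$.*
2. *Every pure profile that pays both players at least $1/2+\varepsilon$ is a monotone weak BBE outcome and a non-monotone strong BBE outcome.*

*Consequently, for each of these three notions, the number of pure outcomes divided by $n^2$ converges in probability to $1/4$.*

*Proof.* We treat deviations of player 1; the other case is symmetric. W.h.p. every column of $A$ has average at least $1/2-\varepsilon$. A deviation to the identity belief then earns at least this much in every equilibrium, which proves (1).

For (2), let $(r,b^*)$ be the profile. Let $D$ consist of the first $\lceil\ln^2n\rceil$ columns other than $b^*$, and let $\bar y$ be uniform on $D$. By Hoeffding's inequality, w.h.p. $(A\bar y)_a\le1/2+\varepsilon$ for all $a$ and all choices of $b^*$. By Lemma 2, we may assume that the game is rich.

For a monotone weak BBE, give player 2 the blind belief obtained by normalizing a vector that realizes $0$ on $D\cup\{b^*\}$. Both $b^*$ and $\bar y$ are best replies to it. After any deviation there is an equilibrium in which she plays $\bar y$.

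For a non-monotone strong BBE, let $d_0$ minimize $A_{rd}$ over $d\in D$. For each row $a$, let $z^a$ realize
$$\xi^a_d=-A_{ad}\quad(d\in D),\qquad \xi^a_{b^*}=\begin{cases}-A_{rd_0}&a=r,\\-2&a\ne r.\end{cases}$$
Let $\psi_2(x)$ be the normalization of $\sum_ax_az^a$. Column $b^*$ is a best reply at $x=e_r$ and is strictly worse than $d_0$ at every other $x$. Any other pure best reply minimizes $x^\top Ae_d$ over $d\in D$, so it pays player 1 at most $1/2+\varepsilon$. ∎

The strategy $\bar y$ in this proof is undominated. Hence HW's undominated minmax payoff converges in probability to $1/2$.

### 6.2 Other Payoff Distributions

The order of the lower bound requires neither uniform payoffs nor independence between the two players' payoffs.

**Proposition 4.** *Let the pairs $(A_{ab},B_{ab})$ be i.i.d. with a fixed density on $[0,1]^2$ that is bounded away from zero and infinity. Then there is a constant $C$ such that both conclusions of Proposition 1 hold w.h.p. with $v_n(C)$.*

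The proof is in Appendix A.4.

## 7 Conclusion

In large uniform random games, monotonicity and plausibility together raise the payoff bound for pure outcomes from about $1/2$ to $1-(\kappa+o(1))\ln n/n$, and no further. BBE therefore has considerable predictive power in games without any order structure. In these games, misperception that changes a player's behavior survives only if it leaves him with nearly the best available payoff.

The results are asymptotic and rely on independence across cells. In a BBE that is not strong, the new bound does not cover a player who best-replies to a mixed strategy. In particular, it does not cover mixed Nash equilibria. A full description of the mixed outcomes remains open, as does the sharp constant for other distributions.

## Appendix A: Proofs

Throughout, $n$ is sufficiently large. Each argument is given for one player. The argument for the other follows by replacing $(A,B)$ with $(B^\top,A^\top)$.

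### A.1 Proof of Lemma 2

Let $X_a$ be row $a$ of $B$ with the mean subtracted from each entry, and let $\sigma^2>0$ be the variance of an entry. For a unit vector $y$, the variable $Z=X_a\cdot y$ satisfies $\mathbb EZ=0$, $\mathbb EZ^2=\sigma^2$, and $\mathbb EZ^4\le4$. Hölder's inequality gives $\mathbb E|Z|\ge\sigma^3/2$. Hence the negative part satisfies $\mathbb EZ^-\ge\sigma^3/4$.

Let $Y=\{y:\|y\|_2=1,\ \|y\|_1\le2\sqrt{k_n}\}$. The map $u\mapsto u^-$ is 1-Lipschitz and vanishes at $0$. With independent random signs $\epsilon_a$, the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\mathbb E\sup_{y\in Y}\Big|\sum_a\big((X_a\cdot y)^--\mathbb E(X_a\cdot y)^-\big)\Big|\le4\,\mathbb E\sup_{y\in Y}\Big|\sum_a\epsilon_aX_a\cdot y\Big|\le8\sqrt{k_n}\;\mathbb E\Big\|\sum_a\epsilon_aX_a\Big\|_\infty .$$
By Hoeffding's inequality, the right side is $O(\sqrt{k_n\,n\ln n})=o(n)$. By Markov's inequality, w.h.p. every $y\in Y$ has $X_a\cdot y<0$ for some $a$. Assume this.

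For $1\le|D|\le k_n$, consider the finitely generated cone
$$\mathcal C=\{B^\top z-t\mathbf 1+u:\ z\ge0,\ t\in\mathbb R,\ u\ge0,\ u_b=0\text{ for }b\in D\}.$$
If $\mathcal C\ne\mathbb R^n$, separation gives $y\ne0$ with $By\ge0$, $\sum_by_b=0$, and $y_b\ge0$ outside $D$. Then
$$\|y\|_1\le2\sum_{b\in D}|y_b|\le2\sqrt{k_n}\,\|y\|_2,$$
while $X_a\cdot y=(By)_a\ge0$ for all $a$. This is a contradiction.

So $\mathcal C$ contains the vector that equals $\xi$ on $D$ and $-4$ elsewhere. That vector is not constant, so the corresponding $z$ is nonzero. It realizes $\xi$. ∎

### A.2 Proof of Proposition 1

In this subsection and the next, put
$$v=v_n(c),\qquad\theta=c\ln n,\qquad p=\theta/n,\qquad T_b=\{a:A_{ab}>v\}.$$
Let $\mathcal F$ be the $\sigma$-field generated by $A$ and by the entries $B_{ab}$ with $a\in T_b$. Call these entries of $B$ *exposed*. Given $\mathcal F$, the other entries of $B$ are independent and uniform. By Chernoff's bound, w.h.p. $\max_b|T_b|=O(\ln n)$.

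**Lemma 4.** *Let $c>\kappa$. W.h.p., all $T_b$ are nonempty and there are $q^b\in\Delta(T_b)$ with the following property. For every $\beta\in\mathbb R^n$, some column $b$ satisfies*
$$q^b\cdot B_b+\beta_b>q^b\cdot B_d+\beta_d\qquad\text{for all }d\ne b .$$

*Proof.* **Step 1: Two regularity properties.** The number of $a\in T_b$ with $B_{ab}\ge1/2$ is binomial with mean $(c/2)\ln n$. For $0<\delta<c/2$, Chernoff's bound shows that it is below $\delta\ln n$ with probability at most
$$n^{-c/2+\delta+\delta\ln(c/(2\delta))}.$$
Since $c>2$, we can fix $\delta$ so that this is $o(1/n)$. Also, the probability that $|T_b\cap T_d|\ge3$ for some $b\neq d$ is at most $n^5p^6=o(1)$.

We may therefore assume that each $T_b$ contains at least $\delta\ln n$ rows with $B_{ab}\ge1/2$, and that $|T_b\cap T_d|\le2$ for all $b\ne d$. Both events belong to $\mathcal F$.

**Step 2: The mixtures.** For $K>0$, let
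$$I_K(w)=\max_{0\le\eta\le K}\big(\eta w-\Lambda(\eta)\big),$$
and let $\eta_K(w)$ be the unique maximizer. The function $I_K$ is nonnegative and nondecreasing. The function $\eta_K$ is continuous, equals $0$ for $w\le1/2$, and equals $K$ for $w\ge1$.

As $K\to\infty$ we have $I_K\uparrow I$, and hence
$$\rho:=\frac12-\int_{1/2}^{3/2}e^{-I_K(w)}\,dw\ \longrightarrow\ \frac1\kappa .$$
Fix $K\ge c/\delta$ such that $c\rho>1$.

The sum $\sum_{a\in T_b}\eta_K(B_{ab}-\mu)$ is continuous in $\mu$. It is $0$ at $\mu=1/2$ and at least $K\delta\ln n\ge\theta$ at $\mu=-1/2$. Let $\mu_b$ be the least point of $[-1/2,1/2]$ at which it equals $\theta$. Define $q^b\in\Delta(T_b)$ by
$$q^b_a=\eta_K(B_{ab}-\mu_b)/\theta\qquad(a\in T_b).$$
Put $F_b(\mu)=\theta\mu+\sum_{a\in T_b}I_K(B_{ab}-\mu)$. Then
$$S_b:=\theta\,q^b\cdot B_b-\sum_{a\in T_b}\Lambda(\theta q^b_a)=F_b(\mu_b).$$
Both $q^b$ and $S_b$ are $\mathcal F$-measurable.

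**Step 3: $\sum_be^{-S_b}\to0$ in probability.** Let $M$ consist of $\lceil\theta\rceil+1$ equally spaced points of $[-1/2,1/2]$, including the endpoints. Rounding $\mu_b$ up to a point of $M$ increases $F_b$ by at most $1$. Thus
$$e^{-S_b}\le e\sum_{\mu\in M}e^{-F_b(\mu)}.$$
For fixed $\mu\in M$, set
$$g=\int_{-\mu}^{1-\mu}e^{-I_K(w)}\,dw\le\Big(\frac12+\mu\Big)+\Big(\frac12-\rho\Big).$$
The rows are independent, so the unconditional expectation satisfies
$$\mathbb E\,e^{-F_b(\mu)}=e^{-\theta\mu}\big(1-p(1-g)\big)^n\le e^{-\theta(\mu+1-g)}\le n^{-c\rho}.$$
Hence $\mathbb E\sum_b\sum_{\mu\in M}e^{-F_b(\mu)}\le(\theta+2)n^{1-c\rho}\to0$. Markov's inequality gives the claim.

**Step 4: No cycles.** For distinct columns $b_1,\dots,b_\ell$ with $\ell\ge2$, put $b_{\ell+1}=b_1$ and
$$Z=\sum_{j=1}^{\ell}q^{b_j}\cdot\big(B_{b_{j+1}}-B_{b_j}\big).\tag{1}$$
Condition on $\mathcal F$. The terms $q^{b_j}\cdot B_{b_j}$ are then fixed. The terms $q^{b_j}\cdot B_{b_{j+1}}$ involve distinct columns, so they are independent.

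In $\mathbb E[\exp(\theta q^{b_j}\cdot B_{b_{j+1}})\mid\mathcal F]$, an unexposed entry in row $a$ contributes the factor $e^{\Lambda(\theta q_a^{b_j})}$. At most two entries with positive weight are exposed, and each contributes at most $e^K$. Since $\Lambda\ge0$ on $[0,\infty)$,
$$\Pr(Z\ge0\mid\mathcal F)\le\mathbb E[e^{\theta Z}\mid\mathcal F]\le\prod_{j=1}^{\ell}e^{2K-S_{b_j}}.$$
The conditional probability that some cycle has $Z\ge0$ is therefore at most
$$\sum_{\ell\ge2}\Big(e^{2K}\sum_be^{-S_b}\Big)^{\ell}.$$
By Step 3, w.h.p. every cycle has $Z<0$.

Now suppose that the lemma's conclusion fails for some $\beta$. Then each $b$ has a successor $f(b)\ne b$ with
$$q^b\cdot(B_{f(b)}-B_b)\ge\beta_b-\beta_{f(b)}.$$
The map $f$ has a cycle of length at least two. Summing along it gives $Z\ge0$, a contradiction. ∎

*Proof of Proposition 1.* Assume that the game is rich, that $|T_b|\le k_n$ for all $b$, and that the conclusion of Lemma 4 holds. Consider a BBE with outcome $(x^*,y^*)$. By Lemma 1 there are two cases.

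*Case 1: $\psi_2^*=m+\lambda\varphi$ with $\lambda>0$.* Apply Lemma 4 with $\beta_d=m\cdot B_d/\lambda$. The resulting column $b$ is the unique best reply to $m+\lambda q^b$. By Lemma 3, player 1 has a deviation after which every equilibrium lies in $\Delta(T_b)\times\{e_b\}$. Each such equilibrium pays him more than $v$. Hence $\pi_1(x^*,y^*)>v$.

*Case 2: $\psi_2^*\equiv m$.* Let player 1 deviate to the blind belief $y^*$. The set of equilibria is $BR_1(y^*)\times BR_2(m)$, and $y^*\in BR_2(m)$. Every equilibrium with $y\ne y^*$ is therefore implausible. Every plausible one pays him $\max_a(Ay^*)_a$, so $x^*\in BR_1(y^*)$. This proves part 1.

For part 2, only Case 2 remains. If $y^*=e_b$, a best reply pays more than $v$, because $T_b\neq\emptyset$. If the BBE is strong, take $b\in\operatorname{supp}y^*$ and let player 1 deviate to the blind belief $e_b$. Column $b$ and a best reply to it form an equilibrium that pays him more than $v$. In both situations $\pi_1(x^*,y^*)>v$. ∎

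### A.3 Proof of Proposition 2

Keep the notation $v,\theta,p,T_b,\mathcal F$, now with $c<\kappa$. We assume that $\max_b|T_b|=O(\ln n)$ and that no entry of $A$ equals $v$.

**Step 1: The threat columns.** For $0<\varepsilon<1/10$, define
$$J(w)=\begin{cases}I(w+4\varepsilon)&w\le1-5\varepsilon,\\ \infty&w>1-5\varepsilon.\end{cases}$$
By dominated convergence, $\int_0^1(1-e^{-J})\to1/\kappa$ as $\varepsilon\to0$. Fix $\varepsilon$ such that
$$\gamma:=1-c\int_0^1\big(1-e^{-J(w)}\big)\,dw>0 .$$
Give column $b$ the score $\sigma_b=\sum_{a\in T_b}J(B_{ab})$. The scores are i.i.d., and
$$\int_0^\infty e^{-s}\Pr(\sigma_b\le s)\,ds=\mathbb E\,e^{-\sigma_b}=\Big(1-\frac{(1-\gamma)\ln n}{n}\Big)^n=(1+o(1))\,n^{\gamma-1}.$$
The range $s>\ln n$ contributes at most $1/n$ to the integral. So there is a deterministic $s=s_n\in[0,\ln n]$ with
$$\Pr(\sigma_b\le s)\ge\frac{e^sn^{\gamma-1}}{2\ln n}.\tag{2}$$
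W.h.p., at least $e^sn^\gamma/(4\ln n)$ columns have score at most $s$. Put $N=\lceil e^sn^{\gamma/2}\rceil$. The right side of (2) is at most one, so $N+1\le k_n$.

Let $U_b=\{a:A_{ab}>1-\ln^2n/n\}$, which contains $T_b$. W.h.p., every row and every column of $A$ has at most $2\ln^2n$ entries above $1-\ln^2n/n$. Each $U_b$ then meets at most $4\ln^4n$ of the sets $U_d$. A greedy choice gives an $\mathcal F$-measurable set $D$ of exactly $N$ columns such that
$$\sigma_b\le s\quad(b\in D),\qquad U_b\cap U_d=\emptyset\quad(b,d\in D,\ b\ne d).$$

**Step 2: Domination.** For each row $r$, let
$$D_r=\{d\in D:\ r\notin T_d,\ B_{rd}\le\varepsilon\}.$$
We claim that w.h.p. the following hold for all $r$.

(i) $D_r$ is nonempty, and the uniform distribution $\bar y$ on $D_r$ satisfies $(B\bar y)_a\ge1/3$ for all $a\ne r$.

(ii) For each $b\in D_r$, there is $y\in\Delta(D_r)$ with $(By)_a\ge B_{ab}+3\varepsilon$ for all $a\in T_b$.

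Condition on $\mathcal F$. Each row has at most one exposed entry in the columns of $D$. Hence $|D_r|\ge\varepsilon N/2$ except with probability $e^{-\Omega(N)}$. The set $D_r$ is conditionally independent of the other rows of $B$. Hoeffding's inequality and a union bound over $(r,a)$ give (i).

For (ii), fix $r$ and $b\in D$ with $r\notin T_b$. Call $d\in D\setminus\{b\}$ a *candidate* if $r\notin T_d$. There are at least $N-2$ candidates. For candidates $d$, the vectors $u^d=(B_{ad})_{a\in T_b}$ and the entries $B_{rd}$ are unexposed, so they are independent and uniform.

For $a\in T_b$, put $w_a=\max\{1/2,\,B_{ab}+4\varepsilon\}$. Since $\sigma_b<\infty$, we have $w_a\le1-\varepsilon$. Let $\eta_a\ge0$ solve $\Lambda'(\eta_a)=w_a$. These numbers are bounded by a constant that depends only on $\varepsilon$. Let $Q$ be the product distribution on $[0,1]^{T_b}$ with density
$$L(u)=\exp\sum_{a\in T_b}\big(\eta_au_a-\Lambda(\eta_a)\big).$$
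Under $Q$, coordinate $a$ has mean $w_a$. The variable $\ln L$ has mean $\sum_aI(w_a)=\sigma_b\le s$ and variance $O(\ln n)$. By Chebyshev's inequality, the set $E=\{L\le e^sn^{\gamma/4}\}$ satisfies $Q(E)=1-O(1/\ln n)$.

Using independent auxiliary randomness, accept each candidate $d$ with probability
$$\frac{L(u^d)}{e^sn^{\gamma/4}}\ \mathbf 1\{u^d\in E\}\ \mathbf 1\{B_{rd}\le\varepsilon\}.$$
Accepted columns belong to $D_r$. Candidates are accepted independently, each with overall probability $\varepsilon Q(E)e^{-s}n^{-\gamma/4}$. The expected number accepted is therefore at least $\varepsilon n^{\gamma/4}/2$.

Given the accepted set, its vectors $u^d$ are i.i.d. with law $Q(\cdot\mid E)$. Under that law, coordinate $a$ has mean at least $w_a-Q(E^c)\ge w_a-\varepsilon/2$. Let $y$ be uniform on the accepted set. By the Chernoff and Hoeffding bounds, except with probability $\exp(-\Omega(n^{\gamma/4}))$, this set is nonempty and
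$$(By)_a\ge w_a-\varepsilon\ge B_{ab}+3\varepsilon\qquad\text{for all }a\in T_b .$$
A union bound over $(r,b)$ proves (ii).

**Step 3: Perception weights.** Choose $\omega_0>0$ such that $v-A_{ab}\ge\omega_0p/\varepsilon$ whenever $A_{ab}<v$. Set $\omega_a=1$ for $a\in\bigcup_{d\in D}T_d$, and $\omega_a=\omega_0$ for all other rows. Define
$$\varphi(x)_a=\frac{\omega_ax_a}{\sum_{a'}\omega_{a'}x_{a'}} .$$
This map is continuous and monotone, and $\operatorname{supp}\varphi(x)=\operatorname{supp}x$.

For $b\in D$ and $a\notin T_b$ we have $v-A_{ab}\ge\omega_ap/\varepsilon$. Indeed, if $a\in T_d$ for another $d\in D$, then $a\notin U_b$, so $v-A_{ab}\ge\ln^2n/n-p\ge p/\varepsilon$. For all other rows the inequality follows from the choice of $\omega_0$.

If $x^\top Ae_b>v$, it follows that
$$\frac p\varepsilon\sum_{a\notin T_b}\omega_ax_a\le\sum_{a\notin T_b}x_a(v-A_{ab})<\sum_{a\in T_b}x_a(A_{ab}-v)\le p\sum_{a\in T_b}\omega_ax_a .$$
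Consequently,
$$b\in D\ \text{ and }\ x^\top Ae_b>v\quad\Longrightarrow\quad\sum_{a\in T_b}\varphi(x)_a>1-\varepsilon.\tag{3}$$

**Step 4: The equilibrium.** Assume the events above and that the game is rich. Let $(r,b^*)$ be any pure profile with $A_{rb^*}\ge v$ and $B_{rb^*}\ge v$. Then $b^*\notin D_r$, because $B_{rb^*}>\varepsilon$.

Let $z$ realize $\xi_d=-B_{rd}$ on $D_r\cup\{b^*\}$ for player 2, and set
$$\psi_2^*(x)=\frac{z+\varphi(x)}{\|z\|_1+1}.$$
This belief is continuous and monotone. Write $q=\varphi(x)$. By Definition 2, the pure best replies to $\psi_2^*(x)$ are the maximizers of
$$h_d=q\cdot B_d-B_{rd}\qquad\text{over }d\in D_r\cup\{b^*\}.$$

*Column $b^*$ is a best reply exactly when $x=e_r$.* At $x=e_r$, all $h_d$ are zero. If $x\ne e_r$, then $q_r<1$, and (i) gives
$$h_{b^*}\le(1-q_r)\,p<(1-q_r)\Big(\frac13-\varepsilon\Big)\le\sum_{d\in D_r}\bar y_dh_d .$$

*A column $b\in D_r$ is not a best reply when $x^\top Ae_b>v$.* Take $y$ from (ii). By (3), and because $(By)_r\le\varepsilon$,
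$$\sum_{d\in D_r}y_dh_d-h_b=\sum_aq_a\big((By)_a-B_{ab}\big)-(By)_r+B_{rb}\ \ge\ 3\varepsilon(1-\varepsilon)-\varepsilon-\varepsilon>0 .$$

Together, these facts show that $e_{b^*}\in BR_2(\psi_2^*(e_r))$ and that
$$\pi_1(x,y)\le A_{rb^*}\qquad\text{for all }x\in\Delta\text{ and all }y\in BR_2(\psi_2^*(x)).$$
So no deviation of player 1 is profitable in any equilibrium. The symmetric construction gives $\psi_1^*$. These two beliefs and the profile $(r,b^*)$ form a strong BBE. ∎

### A.4 Proof of Proposition 4

Lemma 2 applies, so it suffices to supply a replacement for Lemma 4. Let $\mu=\mathbb EB_{ab}$, fix $\tau\in(\mu,1)$, and put
$$H=\left\lceil\frac{2\ln n}{(\tau-\mu)^2}\right\rceil,\qquad T_b=\{a:\ A_{ab}>v_n(C),\ B_{ab}>\tau\}.$$
The probability that $a\in T_b$ lies between two fixed positive multiples of $C\ln n/n$. For a sufficiently large constant $C$, w.h.p. $H\le|T_b|\le k_n$ for all $b$, and $|T_b\cap T_d|\le2$ for all $b\ne d$. Let $q^b$ be uniform on the first $H$ rows of $T_b$.

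Condition on the sets $T_b$. The entries of $B$ remain independent, and $B_{ab}$ has conditional mean at most $\mu$ when $a\notin T_b$.

For the sum (1) to be nonnegative, the $\ell H$ entries $B_{a,b_{j+1}}$ with $a\in\operatorname{supp}q^{b_j}$ must average at least $\tau$. Their average has conditional mean at most $\mu+2/H$. By Hoeffding's inequality, this event has probability at most
$$\exp\big(-2\ell H(\tau-\mu-2/H)^2\big)\le n^{-2\ell}.$$
There are at most $n^\ell$ cycles of length $\ell$, so w.h.p. every cycle has $Z<0$.

The last paragraph of the proof of Lemma 4 now applies. Every row in $T_b$ pays player 1 more than $v_n(C)$ against $b$, so the proof of Proposition 1 applies as well. ∎
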